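# Uniform-in-Time Fluid Limits for Age of Information under Threshold Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) of $N$ users when, at each event of a Poisson clock, a random user whose age has reached its threshold is scheduled. Jiang gave a fluid limit for this system at fixed times and for finitely many user classes. We allow each user its own success probability, bounded away from zero, and its own threshold, of order at most $N$. Suppose that the initial ages are independent and that the fluid fraction of eligible users stays above a fixed positive level. We prove that the AoI occupancy measure then has fluctuations $O(N^{-1/2})$ and bias $O(1/N)$, with constants independent of time. Both orders are sharp. If the thresholds overload the channel by a fixed margin, bounded test functions reach equilibrium with the same accuracy, from every initial state, within $O(N\log N)$ scheduling events. The fluid-optimal thresholds have no such margin. We show that they exceed the known AoI lower bound by order $\sqrt N$, not by the previously stated $O(1)$. The best thresholds exceed it by order $\log N$. Both leading constants are explicit.

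## I. Introduction

AoI [1] measures how old the latest delivered update of a source is. Consider $N$ sources that generate updates at will and share one channel, where source $i$ succeeds with probability $p_i$. Kadota et al. [2] bounded the time-average AoI from below by

$$\bar\Delta_{\sf LB}=\frac1{2N}\Big(\sum_{i=1}^N p_i^{-1/2}\Big)^2. \tag{1}$$

Jiang [3] proposed to schedule a uniformly random user among those whose age has passed a threshold. The main theorem of [3] states that, for finitely many classes and in continuous time, the rescaled occupancy measure converges to the solution of a PDE. That theorem contains no rate. An error of $O(1/N)$ is nevertheless used in [3, Theorem 3] to conclude that explicit thresholds achieve $\bar\Delta_{\sf LB}+O(1)$, although the discussion of simulations there allows for a larger gap.

Yavascan and Uysal [4] solved the steady state of threshold ALOHA with identical users. Chen et al. [5] treat age-threshold CSMA by a mean-field closure, validated by simulation. In general mean-field theory, Gast [6] proved $1/N$ accuracy for smooth drifts, Allmeier and Gast [7] proved it for heterogeneous finite-state agents over finite horizons, and Ying [8] bounded the steady-state error of heterogeneous finite-state models. The steady-state bounds in [6], [8] assume stability of the limit. In our system ages are continuous, thresholds act as deterministic delays, and the rates are singular when few users are eligible. Stability has to be proved.

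This leaves three problems. **P1**: How accurate is the fluid limit, and for how long? **P2**: How soon does the finite system reach the fluid equilibrium from an arbitrary state? **P3**: How close can threshold policies come to (1)? We address them in the continuous-time model of [3], with success probabilities bounded away from zero and without classes.

- Theorem 1 gives fluctuations $O(N^{-1/2})$ and bias $O(1/N)$, uniformly in time. It assumes bounded rescaled thresholds, independent initial ages, and a positive lower bound on the denominator of the PDE.
- Theorem 2 assumes bounded thresholds that overload the channel by a fixed margin. For bounded test functions and any initial state, it gives the same accuracy around equilibrium after rescaled time $O(\log N)$.
- Theorem 3 shows that the thresholds of [3] have a gap of order $\sqrt N$ to (1), and that the smallest gap over all thresholds has order $\log N$. It gives both constants, and corrected thresholds that attain the second.

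The system is a closed network of a processor-sharing station and a delay station. Its product form and time reversal [9], [10], and the integral representation of its normalizing constant [11], are classical. Sojourn times in the Markovian version are studied in [12]. Our Lyapunov function is a delay version of the entropies of Bramson [13] and Anselmi et al. [14]. The comparison with a moving Gibbs measure follows the modulated free energy of Bresch, Jabin and Wang [15], which was combined with relaxation of the limit in [16]. The forward and backward martingales in Theorem 2 follow Lyons and Zheng [17].

Section II gives an example, and Section III the model. Section IV proves the limit theorems. Sections V and VI treat linear and non-linear AoI, and Section VII concludes.

## II. Illustrating Example of the Two Error Scales

Let $N$ be even, let transmissions be reliable, and let scheduling events occur at rate $N$. Every threshold is $1/2$. Half of the users start at age $1/2$ and the others at age $1/4$. The fluid fraction of eligible users is $1/2-t$ for $t<1/4$, then $1-t$ until $t=1/2$, and $1/2$ afterwards. It never falls below $1/4$.

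Let $NX$ and $NX'$ count the events in $(0,1/4]$ and $(1/4,1/2]$. They are independent Poisson variables with mean $N/4$. Outside an exponentially unlikely event, no scheduling event is wasted. The eligible fraction at time $1/2$ is then $1-X-X'$, whose standard deviation is $(2N)^{-1/2}$.

The users of age $1$ at time $1/2$ are those of the first half that have not been served. Given $X,X'$, their expected fraction is

$$\Big(\frac12-X\Big)\Big(1-\frac{X'}{1-X}\Big).$$

The fluid value, at $X=X'=1/4$, is $1/6$. Taylor expansion gives the true mean $\frac16+\frac{2}{27N}+o(1/N)$. Hence neither the order $N^{-1/2}$ for fluctuations nor the order $1/N$ for the bias can be improved.

## III. Fluid Limit Model for Heterogeneous Agents

We call the users agents and write $\langle z_i\rangle=N^{-1}\sum_i z_i$. The integral of $\varphi$ against a measure $f$ is $f[\varphi]$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

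### A. Rescaled Markov Model

**Definition 1.** Agent $i$ has success probability $p_i$, threshold $H_i>0$ and age $h_i(t)$, which grows at unit speed. It is *eligible* when $h_i\ge H_i$. Scheduling events form a Poisson process of rate $N$. At each event a uniformly chosen eligible agent, if there is one, transmits. On success its age is reset to zero.

Unscaled times, ages and thresholds are $N$ times larger. Let $\mathcal E_t$ be the eligible set, and put

$$Q_t=|\mathcal E_t|,\quad B_t=Q_t/N,\quad e_i(h)=\mathbf 1\{h\ge H_i\},\quad I_i=e_i(h_i).$$

Agent $i$ is reset with intensity $\lambda_i=p_iI_i/B$, where $0/0=0$. The total intensity $\lambda=\sum_i\lambda_i$ is at most $N$. Except in Section V, we assume for a constant $K\ge1$ that

$$1/K\le p_i\le1,\qquad 0<H_i\le K. \tag{2}$$

### B. Fluid System

**Definition 2.** Let $Y_i$ be an age process that starts with the law of $h_i(0)$ and is reset at rate $p_i/\beta(t)$ while $Y_i\ge H_i$. Let $f_i(t)$ be its law and $x_i(t)=f_i(t)[e_i]$. The fluid system is determined by requiring $\beta(t)=\langle x_i(t)\rangle$. Its reset rates are $r_i=p_ix_i/\beta$.

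In weak form,

$$\partial_tf_i+\partial_hf_i=-\frac{p_i}{\beta(t)}e_if_i,\qquad f_i(t,0)=r_i(t). \tag{3}$$

Summing $f_i/N$ over a class gives the PDE of [3].

To construct the solution, replace $\beta$ in the rate by $\max(\beta,b)$ with $b>0$. By coupling, two inputs $\beta,\tilde\beta$ give values of $\langle x_i(t)\rangle$ that differ by at most $b^{-2}\int_0^t|\beta-\tilde\beta|$. Picard iteration therefore gives a unique solution for as long as $\beta\ge b$. The function $\beta$ is right-continuous and jumps only upward.

### C. Equilibrium

Put $a_i=p_iH_i$ and $\Phi(u)=\langle(u+a_i)^{-1}\rangle$. The Cauchy–Schwarz inequality gives

$$(1/\Phi)'\ge1. \tag{4}$$

The thresholds *overload* the channel if $\Phi(0)>1$. In that case let $\beta_*\in(0,1)$ solve $\Phi(\beta_*)=1$. Otherwise set $\beta_*=0$. For $\beta_*>0$, the equilibrium of (3), found in [3], has densities

$$d_i(h)=r_i^*\,e^{-p_i(h-H_i)^+/\beta_*},\qquad r_i^*=\frac{p_i}{\beta_*+a_i}. \tag{5}$$

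## IV. Uniform Fluid Limit of AoI and Stationary Regime

For a family $\varphi=(\varphi_i)$ of measurable test functions, define

$$\zeta_t(\varphi)=\big\langle\varphi_i(h_i(t))-f_i(t)[\varphi_i]\big\rangle,\qquad \xi_t=\zeta_t(e)=B_t-\beta(t).$$

### A. Fluid Limit

**Theorem 1.** *Fix $b\in(0,1)$, $k\ge0$ and $q\ge2$. Assume (2), and let the initial ages be independent (possibly deterministic). If $k>0$, assume also that $\Pr(h_i(0)>h)\le Ke^{-h/K}$. There is a constant $C=C(K,b,k,q)$ such that, whenever $\beta\ge b$ on $[0,T]$ and $|\varphi_i(h)|\le(1+h)^k$,*

$$\|\zeta_t(\varphi)\|_q\le\frac C{\sqrt N},\qquad |\mathbb E\zeta_t(\varphi)|\le\frac CN\qquad(0\le t\le T). \tag{6}$$

*In particular, $\langle\|\mathrm{Law}(h_i(t))-f_i(t)\|_{\rm TV}\rangle\le C/N$.*

*Proof.* The positive constants $c,C$ may change from line to line, but never depend on $N$, $t$ or $T$. We first prove three lemmas about the fluid system.

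**Lemma 1.** *Let $Y$ be an age process with threshold $H\le K$, started at time $s$ and reset at a deterministic rate $\alpha(t)\in[1/K,2/b]$ while eligible.*

*(a) If $t\ge s+K$, then $\Pr(Y(t)\ge H)\ge c$.*

*(b) Changing the starting age changes the law of $Y(t)$ by at most $Ce^{-c(t-s)}$ in total variation.*

*(c) Replacing $\alpha$ by another such rate $\tilde\alpha$ changes it by at most $C\int_s^te^{-c(t-u)}|\alpha(u)-\tilde\alpha(u)|\,du$.*

*(d) $\mathbb E[(1+Y(t))^n\mid Y(s)=h]\le C_n(1+h)^n$ for every $n$. The same bound holds for the true ages $h_i$.*

*Proof.* The agent is eligible at some time in $[t-K,t]$. From the first such time it avoids a reset until $t$ with probability at least $e^{-2K/b}$. This is (a).

Two independent copies are thus both eligible after time $K$ with probability at least $c$. Give them a common clock from then on. With probability at least $1-e^{-1/K}$ they are reset together within one time unit. Repeating this attempt proves (b), and Duhamel's formula with (b) gives (c).

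An eligible agent, fluid or true, is reset at rate at least $1/K$. An interval of length $K+z$ therefore contains no reset with probability at most $e^{-z/K}$. This gives (d). ∎

**Lemma 2.** *There is $T_1=T_1(K,b)$ such that, if $\beta\ge b$ on $[0,T]$ and $T\ge T_1$, then $\beta_*\ge b/2$ and*

$$|\beta(t)-\beta_*|+\max_i\|f_i(t)-d_i\|_{\rm TV}\le Ce^{-ct}\qquad(t\le T).$$

*Proof.* For $t\ge K$, the measure $f_i(t)$ has density $r_i(t-h)$ on $[0,H_i)$, so

$$x_i(t)+\int_{t-H_i}^tr_i(s)\,ds=1. \tag{7}$$

By (7) and Lemma 1(a), $r_i$ is Lipschitz on $[K,T]$ with values in $[c,1/b]$. For $t\ge2K$ define the bounded function

$$F(t)=\Big\langle\int_{t-H_i}^t(r_i\log r_i-r_i)\,ds+x_i(t)\log r_i(t)\Big\rangle .$$

Write $D(r|\tilde r)=r\log(r/\tilde r)-r+\tilde r$. Since $\langle r_i/p_i\rangle=1$, we have $\langle x_ir_i'/r_i\rangle=\beta\langle r_i'/p_i\rangle=0$. Also $x_i'=r_i(t-H_i)-r_i(t)$. Hence

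$$F'=-\big\langle D(r_i(t-H_i)\,|\,r_i(t))\big\rangle\le-\tfrac b2\langle(x_i')^2\rangle .$$

For $t\ge3K$ let $\varepsilon(t)^2=F(t-K)-F(t)$, and let $o_i$ be the oscillation of $x_i$ on $[t-K,t]$. Then $\langle o_i^2\rangle\le C\varepsilon^2$, and $r_i$ oscillates by at most $C(o_i+\varepsilon)$ on this interval. So (7) gives

$$\frac{r_i(t)}{p_i}=\frac1{\beta(t)+a_i}+O(o_i+\varepsilon). \tag{8}$$

Averaging, and using $\Phi(\beta(t))\ge1/(1+K)$, we get $1/\Phi(\beta(t))=1+O(\varepsilon)$.

The function $F$ is bounded and nonincreasing. If $T_1$ is large, some $t\le T_1$ therefore has $1/\Phi(\beta(t))<1+b/2$. By (4), $\Phi(b/2)>1$, so $\beta_*>b/2$. For every $t\ge 3K$, (4) and (8) now give

$$|\beta(t)-\beta_*|\le C\varepsilon,\qquad\Big\langle\sup_{[t-K,t]}|r_i-r_i^*|^2\Big\rangle\le C\varepsilon^2 .$$

Let $F_*=\langle\log r_i^*-H_ir_i^*\rangle$. By (7) and $\langle r_i^*/p_i\rangle=1$,

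$$F(t)-F_*=\Big\langle\int_{t-H_i}^tD(r_i(s)|r_i^*)\,ds+\frac{\beta(t)}{p_i}D(r_i(t)|r_i^*)\Big\rangle .$$

Thus $0\le F(t)-F_*\le C\,(F(t-K)-F(t))$. It follows that $F-F_*$, $\varepsilon$ and $|\beta-\beta_*|$ decay exponentially. Since $d_i$ is invariant under the constant rate $p_i/\beta_*$, Lemma 1(b,c) completes the proof. ∎

The next lemma controls the linearized fluid system. Define

$$j_i(s,t)=\Pr(Y_i(t)\ge H_i\mid Y_i(s)=0)-\Pr(Y_i(t)\ge H_i\mid Y_i(s)=H_i)$$

and $\Gamma(s,t)=\langle r_i(s)j_i(s,t)\rangle/\beta(s)$.

**Lemma 3.** *If $z$ is bounded and $|z(t)+\int_0^t\Gamma(s,t)z(s)\,ds|\le\delta$ on $[0,T]$, then $|z|\le C\delta$ on $[0,T]$.*

*Proof.* For $T<T_1$ use Gronwall's inequality, so assume $T\ge T_1$.

For a constant rate $\alpha$ and threshold $H$, let $P_0(t)$ and $P_1(t)$ be the probabilities of being eligible at time $t$, starting from ages $0$ and $H$. The equilibrium version of $\Gamma$ is

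$$\Gamma_*(t)=\int\alpha\,(P_0(t)-P_1(t))\,\varrho(d\alpha,dH).$$

Here $\varrho$ puts mass $r_i^*/(Np_i)$ at $(p_i/\beta_*,H_i)$. It is a probability measure on the rectangle $[1/K,2/b]\times[0,K]$.

We have $P_0(t)=P_1(t-H)\mathbf 1\{t\ge H\}$ and $P_1'=\alpha(P_0-P_1)$. Taking Laplace transforms,

$$1+\hat\Gamma_*(\omega)=\omega\int\frac{\varrho(d\alpha,dH)}{\omega+\alpha(1-e^{-\omega H})}.$$

Let $\operatorname{Re}\omega\ge0$ and $\omega\ne0$. The denominator either has positive real part or equals $\omega$. The integral therefore has positive real part or equals $1/\omega$, and is nonzero in both cases. At $\omega=0$ the whole expression equals $\int(1+\alpha H)^{-1}d\varrho>0$.

The Paley–Wiener theorem [18, Ch. 2, Theorem 4.1] states that a kernel $\Gamma_*\in L^1(0,\infty)$ has an $L^1$ resolvent if $1+\hat\Gamma_*$ has no zero in $\operatorname{Re}\omega\ge0$. It applies to every probability measure $\varrho$ on the rectangle. By Lemma 1(b) and dominated convergence, $(\alpha,H)\mapsto\alpha(P_0-P_1)$ is continuous into $L^1$. These kernels therefore form a compact subset of $L^1$. Inversion in a Banach algebra is continuous, so their resolvents have norm at most $C$.

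Lemmas 1(c) and 2 give $|\Gamma(s,t)-\Gamma_*(t-s)|\le Ce^{-cs}$. Applying the resolvent of $\Gamma_*$ yields

$$|z(t)|\le C\delta+C\int_0^te^{-cs}|z(s)|\,ds,$$

and Gronwall's inequality concludes. ∎

We turn to the finite system. For a family $\psi$, define its mean over eligible agents and the fluid counterpart by

$$A_t(\psi)=\frac1{Q_t}\sum_{i\in\mathcal E_t}\psi_i(h_i(t)),\qquad\bar A_t(\psi)=\frac{\langle f_i(t)[\psi_ie_i]\rangle}{\beta(t)},$$

with $A_t=0$ if $Q_t=0$. The definitions give

$$\beta(t)\big(A_t(\psi)-\bar A_t(\psi)\big)=\zeta_t(\psi e)-\xi_tA_t(\psi). \tag{9}$$

Let $M_i$ be the compensated reset count of agent $i$, and let $M=\sum_i\int\gamma_i\,dM_i$ with predictable $\gamma_i$. For $q\ge2$, Novikov's inequality (see [19]) reads

$$\mathbb E|M|^q\le C\,\mathbb E\Big(\int\sum_i\gamma_i^2\lambda_i\,ds\Big)^{q/2}+C\,\mathbb E\int\sum_i|\gamma_i|^q\lambda_i\,ds .$$

With $\gamma^*=(Q^{-1}\sum_{i\in\mathcal E}|\gamma_i|^q)^{1/q}$, it implies

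$$\|M\|_q\le C\sqrt N\Big[\Big(\int\|\gamma^*_s\|_q^2\,ds\Big)^{1/2}+\Big(\int\|\gamma_s^*\|_q^q\,ds\Big)^{1/q}\Big]. \tag{10}$$

Fix $t$ and $\varphi$, and set

$$v_i(s,h)=\mathbb E[\varphi_i(Y_i(t))\mid Y_i(s)=h],\qquad J_i(s,h)=v_i(s,0)-v_i(s,h).$$

Between resets, $v_i(s,h_i(s))$ has derivative $-p_iI_iJ_i/\beta$. At a reset it jumps by $J_i$. Averaging over $i$ gives

$$\zeta_t(\varphi)=\zeta_0(v(0,\cdot))+\Big\langle\int_0^tJ_i\,dM_i\Big\rangle-\int_0^t\frac{\xi_s}{\beta(s)}A_s(pJ(s,\cdot))\,ds. \tag{11}$$

*Step 1: the initial interval.* Put $T_0=2K$ and take $\varphi=e$, so that $|J_i|\le1$. The first term of (11) is an average of independent centered variables, and is $O(N^{-1/2})$ in $L^q$. So is the second term, by (10). Gronwall's inequality gives, for every $q$,

$$\|\xi_t\|_q\le C_qN^{-1/2} \tag{12}$$

when $t\le\min(T_0,T)$. Steps 2 and 3 extend (12) to all $t\le T$. Until then, assume $T>T_0$.

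Let $\Lambda$ be the likelihood ratio on $[0,T_0]$ of the independent processes $(Y_i)$ with respect to the true system. With $\theta=B/\beta$, Girsanov's formula is

$$\log\Lambda=\sum_i\int_0^{T_0}\log\theta_{s-}\,dM_i+\int_0^{T_0}\lambda\,(\log\theta+1-\theta)\,ds.$$

Only times with $Q\ge1$ contribute, and then $1/N\le\theta\le1/b$. If $\theta<1/2$, then $|\xi|\ge b/2$. Therefore

$$|\log\theta|\le C(|\xi|+N\xi^4),\qquad|\log\theta+1-\theta|\le C(\xi^2+N\xi^4).$$

Now (10) and (12) give $\|\log\Lambda\|_q\le C$.

*Step 2: a moving product form.* The reduced state $Z=(\mathcal E,(h_i)_{i\notin\mathcal E})$ is Markov. For $t\ge T_0$ put $m=N\beta(t)$ and define the unnormalized density

$$\nu_t(Z)=w_t(Q)\prod_{i\in\mathcal E}x_i(t)\prod_{i\notin\mathcal E}r_i(t-h_i),\qquad w_t(Q)=\frac{e^m\,Q!}{\sqrt N\,m^Q}.$$

This is the law of the independent fluid agents, weighted by $w_t$. Let $g_i=x_i'/x_i$, so that $\bar A_t(g)=\beta'/\beta$. We claim that

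$$\Big(\partial_t+\sum_{i\notin\mathcal E}\partial_{h_i}\Big)\nu_t(\mathcal E)=\sum_{i\in\mathcal E}\nu_t(\mathcal E\setminus i;\,h_i=H_i)-(\lambda+R_t)\,\nu_t(\mathcal E), \tag{13}$$

$$\nu_t(\mathcal E;\,h_i=0)=\frac{Np_i}{Q+1}\,\nu_t(\mathcal E\cup i)\qquad(i\notin\mathcal E), \tag{14}$$

where $Q=|\mathcal E|$ and

$$R_t=(m-Q)\big(A_t(g)-\bar A_t(g)\big).$$

Indeed, (14) follows from $w_t(Q)/w_t(Q+1)=m/(Q+1)$ and $mr_i/x_i=Np_i$. After division by $\nu_t$, the left side of (13) is $(m-Q)\bar A_t(g)+QA_t(g)$. The right side, without $R_t$, is

$$\frac mQ\sum_{i\in\mathcal E}\frac{r_i(t-H_i)-r_i(t)}{x_i}=mA_t(g),$$

and it is zero if $Q=0$. This proves the claim.

Equations (13) and (14) are the forward equations of $Z$ with potential $-R_t$, and $\nu_t$ is a Lipschitz solution. For fixed $N$ the jump rates and the potential are bounded. The solution is therefore unique, by Duhamel's formula along the aging flow and Gronwall's inequality in total variation. Hence the Feynman–Kac formula gives, for $\Psi\ge0$,

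$$\int\Psi\,d\nu_t=\mathbb E\big[\Psi(Z_t)e^{-\ell_t}\big],\qquad \ell_t=-\log\big(\Lambda\,w_{T_0}(Q_{T_0})\big)+\int_{T_0}^tR_s\,ds. \tag{15}$$

*Step 3: a bound for all times.* Since $bN\le m\le N$, Stirling's formula gives $c\le w_t(Q)\le Ce^{D(Q|m)}$.

Under the independent fluid law, $Q$ is a sum of independent indicators and has mean $m$. Hoeffding's inequality [20, Theorem 1] bounds $\Pr(Q\ge n)$ for $n\ge m$, and $\Pr(Q\le n)$ for $n\le m$, by $e^{-D(n|m)-D(N-n|N-m)}$. Moreover,

$$D(N-n|N-m)\ge\frac{(n-m)^2}{2N}\ge\frac b2D(n|m).$$

Thus $\Pr(D(Q|m)\ge z)\le2e^{-(1+b/2)z}$ under this law, and $w_t$ is bounded in $L^{1+b/4}$.

For deterministic $|\kappa_i|\le1$, let $\eta_t=\langle\kappa_i(I_i-x_i)\rangle$. Under the independent law, $\Pr(|\eta_t|\ge z)\le2e^{-2Nz^2}$ by [20, Theorem 2]. Hölder's inequality gives $\int e^{bN\eta_t^2/5}d\nu_t\le C$. By (15), the true system satisfies

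$$\mathbb E\exp\big(bN\eta_t^2/5-\ell_t\big)\le C.$$

The positive part of this exponent is therefore bounded in every $L^q$. Let $S(t)=\sup_\kappa\|N\eta_t^2\|_q$, which is at most $N$. Using Step 1 and $w_{T_0}\ge c$, we obtain

$$S(t)\le C+C\int_{T_0}^t\|R_s\|_q\,ds.$$

By Lemma 2, $\max_i|g_i(s)|\le Ce^{-cs}$. This also holds if $T<T_1$, because $g_i$ is bounded. Since $m-Q=-N\xi$, identity (9) gives $\|R_s\|_q\le Ce^{-cs}S(s)$. Gronwall's inequality yields $S\le C$, so (12) holds for all $t\le T$.

*Step 4: fluctuations.* Lemma 1(b,d) and Cauchy–Schwarz give

$$|v_i(0,h)|\le C(1+h)^k,\qquad|J_i(s,h)|\le Ce^{-c(t-s)}(1+h)^k.$$

If $k>0$, the ages have bounded moments of all orders, and

$$A_s\big((1+h)^n\big)\le\big(2/b+N\mathbf 1\{|\xi_s|\ge b/2\}\big)\big\langle(1+h_i(s))^n\big\rangle .$$

By (12), the right side is bounded in every $L^q$. If $k=0$, this estimate is not needed. Independence, (10) and (12) now bound the three terms of (11), respectively, by $CN^{-1/2}$ in $L^q$. This is the first part of (6).

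*Step 5: bias.* Apply (9) and Step 4 to $\psi=pJ(s,\cdot)$. They give

$$\|A_s(\psi)-\bar A_s(\psi)\|_2\le Ce^{-c(t-s)}N^{-1/2}.$$

Taking expectations in (11) and using (12),

$$\mathbb E\zeta_t(\varphi)=-\int_0^t\frac{\bar A_s(pJ(s,\cdot))}{\beta(s)}\,\mathbb E\xi_s\,ds+O(1/N). \tag{16}$$

For $\varphi=e$ the kernel in (16) is $\Gamma(s,t)$, so Lemma 3 gives $|\mathbb E\xi_t|\le C/N$. For general $\varphi$ the kernel is $O(e^{-c(t-s)})$, which proves the second part of (6). The total variation bound follows by choosing each $\varphi_i$ to attain the distance for agent $i$. ∎

**Remark 1.** The fluid system starts from the actual initial laws, so no convergence of initial data is assumed. Positivity of $\beta$ is also implicit in [3], whose PDE divides by it. By Section II, both orders in (6) are attained.

### B. Stationary Regime

An arbitrary initial state may lead to idle periods, during which (3) is undefined. We handle them with the following classical structure [9], [10].

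**Lemma 4.** *For any positive thresholds, the age process is ergodic, and $Z$ has stationary density*

$$\pi(Z)\propto Q!\prod_{i\in\mathcal E}(Np_i)^{-1}. \tag{17}$$

*The stationary process $Z$ keeps its law if time is reversed and each sub-threshold age $h_i$ is replaced by $H_i-h_i$.*

*Proof.* The density (17) satisfies (13) and (14) with $R=0$. Two copies of $Z$ coincide after a period of length $\max_iH_i$ without scheduling events. If they then run together, their ages coincide once each agent has been reset. This proves ergodicity.

Call the moment when an agent becomes eligible an *entry*. Describe a path on a bounded interval by the starting times of its sub-threshold periods. Its stationary density is

$$\pi(Z_{\rm start})\,e^{-\int\lambda}\prod_{\rm resets}\frac{Np_i}{Q_{\rm before}}=\pi(Z_{\rm end})\,e^{-\int\lambda}\prod_{\rm entries}\frac{Np_i}{Q_{\rm after}}.$$

The equality follows by tracking (17) through the transitions. The right side is the density of the reversed path. ∎

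**Theorem 2.** *Assume (2) and $\beta_*\ge b>0$, and let $q\ge2$. There is $C=C(K,b,q)$ with the following property. For every $N\ge2$, every initial law, all $|\varphi_i|\le1$ and all $t\ge C\log N$, the error $\zeta^*_t=\langle\varphi_i(h_i(t))-d_i[\varphi_i]\rangle$ satisfies*

$$\|\zeta_t^*\|_q\le C/\sqrt N,\qquad|\mathbb E\zeta_t^*|\le C/N.$$

*Proof.* We may assume that $N$ is large. Put $b'=b^2/32$. Choose $L\ge\max(8K/b,\,T_1(K,b'))$ so large that the bound of Lemma 2, applied with $b'$, is at most $b/2$ from time $L$ on.

Call an age vector *good* if the fluid system started there has $\beta>b'$ on $[0,L]$. Then $\beta>b'$ forever, because at a first later time with $\beta=b'$, Lemma 2 would give $\beta\ge b/2$. We look for a good state at the start of one of $n=\lceil C_1\log N\rceil$ consecutive windows of length $L$, beginning at time $K$.

*Averages.* If agent $i$ is reset $n_i$ times in a window, then $L\le H_i(n_i+1)+\int I_i$. Divide by $a_i+b/2$ and average. By (4), $\Phi(b/2)\ge1+b/2$, so

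$$L(1+b/2)\le\langle n_i/p_i\rangle+K+\frac2b\int B .$$

The compensator of $\langle n_i/p_i\rangle$ is at most $L$, and its jumps are at most $K/N$. Bernstein's martingale inequality gives $\langle n_i/p_i\rangle\le L+bL/8$ except with probability $e^{-cN}$. Hence, except with probability $ne^{-cN}$, the average of $B$ over every window is at least $b^2/8=4b'$.

*Oscillations.* Suppose first that the system is stationary. Write the increments of $Q$ as

$$\Big(\text{entries}-\int\lambda\Big)-\Big(\text{resets}-\int\lambda\Big).$$

The second term is a martingale with unit jumps and jump rate at most $N$. Given the past, it oscillates by more than $b'N$ on a window with probability at most $2e^{-cN}$. By Lemma 4, the first term has the same property in reversed time.

If $B$ oscillates by more than $2b'$ on every window, one of the two terms oscillates by more than $b'N$ on at least $n/2$ windows. The stationary probability of this event is at most $2^{n+1}(2e^{-cN})^{n/2}$.

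Now take any initial law. The sub-threshold ages at time $K$ are times elapsed since distinct scheduling events, so $Z_K$ has density at most $N^{N-Q}$. Since $Q!\le N^Q$, the normalizing constant in (17) is at most $(2K)^N$, and so $\pi\ge N^{-Q}(2K)^{-N}$. The law of $Z_K$ is thus at most $(2KN)^N\pi$. For large $C_1$, it follows that $B$ oscillates by at most $2b'$ on some window, except with probability $e^{-N}$.

*Restart.* Outside these exceptional events, $B\ge2b'$ throughout some window. Suppose a window starts from a state that is not good. Then either $B\le b'$ at its start, or its fluid solution first reaches $b'$ within the window. Theorem 1 at that time shows that $B\ge2b'$ throughout the window has probability at most $CN^{-q-1}$.

So, except with probability $CN^{-q}$, some window starts from a good state. The first such start is a stopping time, bounded by $K+nL$. From that time apply the strong Markov property, Theorem 1 and Lemma 2. After a further time $C\log N$, the exponential term in Lemma 2 is at most $1/N$. The exceptional event contributes $O(1/N)$ to both bounds. ∎

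**Remark 2.** The order $\log N$ is necessary. In the example of Section II, $f_i(t)$ has an atom of mass at least $e^{-4t}$, while $d_i$ has none. By Theorem 1, the bias relative to equilibrium can then be as large as $e^{-4t}-C/N$.

## V. Application 1: Optimal Thresholds in Heterogeneous I.I.D. Channels

### A. System Model

We keep Definition 1 and $p_i\in[1/K,1]$, but allow arbitrary positive thresholds. In unscaled time the long-run average AoI is $\bar\Delta(H)=N\langle\mathbb Eh_i\rangle$. All expectations in this section are stationary. Put $\mu_j=\langle p_i^{-j/2}\rangle$, so that $\bar\Delta_{\sf LB}=N\mu_1^2/2$.

The rescaled thresholds of [3] are $H_i^0=\mu_1/\sqrt{p_i}$. They satisfy $\Phi(0)=1$, so they have $\beta_*=0$ and no overload margin.

### B. Second-Order Results

**Algorithm 1 (corrected thresholds).** At each event, schedule a uniformly random eligible agent, using the rescaled thresholds

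$$H_i^1=\frac{\mu_1}{\sqrt{p_i}}-\frac{\mu_1}{p_i}\sqrt{\frac{\log N}{\mu_2N}}.$$

**Theorem 3.** *In the model of Definition 1, as $N\to\infty$ and uniformly over $p_i\in[1/K,1]$,*

$$\bar\Delta(H^0)=\bar\Delta_{\sf LB}+\mu_1\sqrt{\frac{\mu_2N}{2\pi}}+O(1), \tag{18}$$

$$\inf_{H\in(0,\infty)^N}\bar\Delta(H)=\bar\Delta_{\sf LB}+\frac{\mu_1\mu_3}{2\mu_2}\log N+O(\sqrt{\log N}). \tag{19}$$

*Algorithm 1 achieves the right side of (19).*

*Proof.* As in [11], write $Q!$ as a gamma integral. By (17), $\mathcal E$ is the marginal of a pair $(U,\mathcal E)$ with density proportional to $e^{-Nu}\prod_{i\in\mathcal E}(u/a_i)$ on $u>0$. The density of $U$ is proportional to $e^{NG(u)}$, where

$$G(u)=-u+\langle\log(1+u/a_i)\rangle,\qquad G'=\Phi-1.$$

Let $\pi_0=\Pr(Q=0)$, and let $y_i=\mathbb E[I_i/B]$ be the attempt rate of agent $i$. Each reset is followed by a sub-threshold period of length $H_i$, so $\Pr(I_i=0)=a_iy_i$. Consequently,

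$$y_i=\mathbb E\frac1{U+a_i},\qquad\langle y_i\rangle=1-\pi_0,\qquad\frac1{\pi_0}=N\int_0^\infty e^{NG(u)}du. \tag{20}$$

Define

$$y_i^0=\frac1{\mu_1\sqrt{p_i}},\qquad\sigma^2=\langle(y_i^0)^2\rangle=\frac{\mu_2}{\mu_1^2},\qquad\chi=\Big\langle\frac{(y_i-y_i^0)^2}{y_i}\Big\rangle .$$

**Lemma 5.** *For all positive thresholds, with constants depending only on $K$,*

$$\|U-\beta_*\|_2+\|B-\beta_*\|_2\le\frac C{\sqrt N},\qquad\pi_0\ge\frac c{\sqrt N}e^{-NG(\beta_*)}, \tag{21}$$

$$\bar\Delta(H)-\bar\Delta_{\sf LB}=\frac{N\mu_1^2}2(\pi_0+\chi)+\frac12\Big(\beta_*\sqrt{N\langle y_i/p_i\rangle}+O(1)\Big)^2. \tag{22}$$

*Proof.* Write $z=u-\beta_*$. By (4), $-zG'(u)\ge z^2/(1+|z|)$. Hence

$$G(u)\le G(\beta_*)-|z|+\log(1+|z|), \tag{23}$$

and (20) gives the bound on $\pi_0$.

Next integrate $-Nz(1+|z|)G'e^{NG}$ by parts. The boundary term at $u=0$ is nonpositive, so

$$N\,\mathbb E(U-\beta_*)^2\le1+2\,\mathbb E|U-\beta_*|.$$

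This gives $\mathbb E(U-\beta_*)^2\le6/N$. Given $Q$, the variable $NU$ is gamma with shape $Q+1$, so $\mathbb E(U-B)^2\le3/N$. This proves (21).

Let $\mathbb E_i[X]=\mathbb E[XI_i/B]/y_i$, the expectation just before a reset of agent $i$. Stationarity gives $\mathbb E\psi'(h_i)=p_iy_i\mathbb E_i\psi(h_i)$ for continuous piecewise polynomial $\psi$ with $\psi(0)=0$. The choices $\psi=h$ and $\psi=h^2$ yield

$$\mathbb Eh_i=\frac1{2p_iy_i}+\frac{p_iy_i}2s_i^2, \tag{24}$$

where $s_i$ is the standard deviation of $h_i$ under $\mathbb E_i$. Since $1/p_i=\mu_1^2(y_i^0)^2$ and $\langle y_i^0\rangle=1$, the first term averages to $\mu_1^2(1+\pi_0+\chi)/2$.

Put $W=h_i-H_i$ and $V=B/p_i$. The choices $\psi=(h-H_i)^+$ and its square give $\mathbb E_iW=\mathbb E_iV$ and $\mathbb E_iW^2=2\mathbb E_i[WV]$. So $W-V$ is centered and $\mathbb E_i(W-V)^2=\mathbb E_iV^2$. Two triangle inequalities now give

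$$|s_i-\beta_*/p_i|\le\frac2{p_i}\big(\mathbb E_i(B-\beta_*)^2\big)^{1/2}.$$

By Minkowski's inequality with weights $p_iy_i$, and $\langle I_i\rangle=B$,

$$\Big|\langle p_iy_is_i^2\rangle^{1/2}-\beta_*\langle y_i/p_i\rangle^{1/2}\Big|\le2\sqrt K\,\|B-\beta_*\|_2 .$$

Together with (21) and (24), this proves (22). ∎

*The thresholds $H^0$.* Here $a_i=1/y_i^0$ and $\beta_*=0$. By (20) and (21), $y_i=y_i^0+O(N^{-1/2})$, so $\chi=O(1/N)$. Also $G(u)=-\sigma^2u^2/2+O(u^3)$. Laplace's method, with (23) controlling the tail, gives

$$\pi_0=\sigma\sqrt{\frac2{\pi N}}+O(1/N).$$

Substituting in (22) proves (18).

*Algorithm 1.* Whenever $\beta_*>0$, put $y_i^*=1/(\beta_*+a_i)$. Since $\langle y_i^*\rangle=1$,

$$G(\beta_*)=\big\langle-\beta_*y_i^*-\log(1-\beta_*y_i^*)\big\rangle. \tag{25}$$

For $H^1$ we have $\beta_*=\sigma^{-1}\sqrt{\log N/N}$ and $y_i^*=y_i^0$. As before, $y_i=y_i^0+O(N^{-1/2})$ and $\chi=O(1/N)$.

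By (25), $NG(\beta_*)\ge N\sigma^2\beta_*^2/2=\frac12\log N$. Moreover, $G'(\beta_*)=0$ and $|G''|\le C$ on $[\beta_*,\infty)$. Thus $\int e^{NG}\ge c$, and $\pi_0\le C/N$. Since $\langle y_i^0/p_i\rangle=\mu_3/\mu_1$, formula (22) gives the right side of (19).

*The converse.* It suffices to consider thresholds whose gap is at most $C\log N$. By (22), $\pi_0+\chi\le C\log N/N$. Each summand of $N\chi$ is then at most $C\log N$, so

$$\max_iy_i\le C\log N,\qquad\langle(y_i-y_i^0)^2\rangle\le C(\log N)^2/N.$$

With $\epsilon=N^{-1/3}$, it follows that $\langle y_i^2\rangle=\sigma^2+O(\epsilon)$ and $\langle y_i/p_i\rangle=\mu_3/\mu_1+O(\epsilon)$. A second use of (22) gives $\beta_*\le C\sqrt{\log N/N}$.

The lower bound on $\pi_0$ in (21) forces

$$NG(\beta_*)\ge\tfrac12\log N-\log\log N-C.$$

In particular $\beta_*>0$. By Jensen's inequality and (21),

$$1/y_i\le\mathbb EU+a_i\le1/y_i^*+CN^{-1/2}.$$

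Hence $y_i^*\le(1+C\epsilon)y_i$ and $\beta_*y_i^*\le C\epsilon$. Now (25) gives $G(\beta_*)\le(1+C\epsilon)\sigma^2\beta_*^2/2$, and therefore

$$N\sigma^2\beta_*^2\ge\log N-2\log\log N-C.$$

The last term of (22) then gives the lower bound in (19). ∎

**Remark 3 (Slotted time).** The $O(1)$ gap in [3, Theorem 3] is stated for slotted time, and it fails there too. Take identical agents with $p<1$, each ineligible for $L=N/p+O(1)$ slots after a success. As in [4], the pattern of successes in the last $L$ slots is a Markov chain. The next slot is a success with probability $p$, unless the pattern has $N$ successes, in which case it is idle.

The balance equations hold when a pattern with $j$ successes has weight $p^j(1-p)^{L-j}$ for $j<N$, and $p^N(1-p)^{L-N+1}$ for $j=N$. By the de Moivre–Laplace theorem, the idle fraction is $\pi_0\sim\sqrt{2(1-p)/(\pi N)}$. The total delivery rate is $p(1-\pi_0)$, so Cauchy–Schwarz bounds the average AoI below by $N/(2p(1-\pi_0))-O(1)$. The gap is thus at least of order $\sqrt N$.

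## VI. Application 2: Non-Linear AoI Functions

Theorem 1 also covers the power and logarithmic age functions considered in [3].

**Corollary 1.** *Assume (2), $\beta_*\ge b>0$ and $|V_i(h)|\le(1+h)^k$. In stationarity,*

$$\big|\langle\mathbb EV_i(h_i)\rangle-\langle d_i[V_i]\rangle\big|\le C(K,b,k)/N.$$

*Proof.* Start the agents independently with laws $d_i$. These satisfy the tail condition of Theorem 1 with $3K$ in place of $K$, and the fluid solution is constant. Apply (6) and let $t\to\infty$. Lemma 4 gives convergence in law, and Lemma 1(d) gives uniform integrability. ∎

For $V_i(h)=h^k$, the error in unscaled time is $O(N^{k-1})$. The overload margin cannot be dropped, since (18) shows that the error at $H^0$ has order $\sqrt N$ when $k=1$.

## VII. Conclusions and Outlook

In the continuous-time model with bounded parameters and independent initial ages, the fluid limit of threshold scheduling has bias $O(1/N)$ for as long as its eligible fraction stays bounded below. Under a fixed overload margin, the finite system reaches this accuracy from any state in logarithmic rescaled time. Near critical load, the gap to the lower bound is governed by idle scheduling events and by random waiting above the threshold. Their best balance costs order $\log N$.

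Two questions remain open here. Our theorems use Poisson scheduling events, and in slotted time we have proved only Remark 3. Also, Theorem 2 passes through idle periods without describing the trajectory during them. A quantitative fluid limit for those periods would complete Theorem 1.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?," *IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[3] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663, 2020.

[4] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," arXiv:2007.09197, 2020.

[5] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

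[6] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, 2017.

[7] S. Allmeier and N. Gast, "Mean field and refined mean field approximations for heterogeneous systems: It works!," arXiv:2111.01594, 2021.

[8] L. Ying, "Steady-state approximation error of heterogeneous mean-field models," arXiv:2606.09022, 2026.

[9] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios, "Open, closed, and mixed networks of queues with different classes of customers," *J. ACM*, vol. 22, 1975.

[10] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[11] J. McKenna, D. Mitra, and K. G. Ramakrishnan, "A class of closed Markovian queuing networks: Integral representations, asymptotic expansions, and generalizations," *Bell Syst. Tech. J.*, vol. 60, 1981.

[12] Q. Zhen, J. S. H. van Leeuwaarden, and C. Knessl, "On the sojourn time distribution in a finite population Markovian processor sharing queue," arXiv:1309.2700, 2013.

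[13] M. Bramson, "Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks," *Queueing Syst.*, vol. 23, 1996.

[14] J. Anselmi, B. D'Auria, and N. Walton, "Closed queueing networks under congestion: Non-bottleneck independence and bottleneck convergence," arXiv:1207.0382, 2012.

[15] D. Bresch, P.-E. Jabin, and Z. Wang, "On mean-field limits and quantitative estimates with a large class of singular kernels: Application to the Patlak–Keller–Segel model," *C. R. Math.*, vol. 357, 2019.

[16] A. Chodron de Courcel, M. Rosenzweig, and S. Serfaty, "Sharp uniform-in-time mean-field convergence for singular periodic Riesz flows," arXiv preprint, 2023.

[17] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[18] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

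[19] C. Marinelli and M. Röckner, "On maximal inequalities for purely discontinuous martingales in infinite dimensions," *Séminaire de Probabilités XLVI*, 2014.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
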